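# A Short Proof of the Approximation Guarantee for Adaptive Seed Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive seed minimization asks for a policy that activates $\eta$ users of a social network with as few seeds as possible, observing each cascade before seeding again. For a network with $n$ nodes and $m$ edges, Tang et al. (SIGMOD 2019) stated that their algorithm ASTI, with batch size $b$, achieves the expected ratio
$$\frac{(\ln\eta+1)^2}{(1-(1-1/b)^b)(1-1/e)(1-\varepsilon)}$$
in expected time $O\big(\frac{\eta(m+n)}{\varepsilon^2}\ln n\big)$. Their proof invokes a general theorem on adaptive submodular cover that has since been refuted.

This paper gives a short, self-contained proof of both guarantees for the same algorithm, with $\ln\eta+1$ in place of $(\ln\eta+1)^2$. The covering argument consists of one comparison with the optimal policy and one integral. The only outside results used are the Chernoff bounds and the standard guarantee for greedy maximum coverage.

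## 1 Introduction

An advertiser who hands out free products in a social network wants to reach a target audience at the least expense. This is the *seed minimization* problem [7]. In its *adaptive* form [20], the advertiser sees how far the earlier seeds have spread before choosing new ones, and stops once $\eta$ users are active.

Tang et al. [17] designed the algorithm ASTI for this problem. In each round it uses sampling to find seeds whose expected spread, truncated at the remaining target, is nearly the largest possible. Their analysis has two parts: a guarantee for approximately greedy policies, and a study of the sampling routine. For the first part they cite Theorem 40 of Golovin and Krause [6], which Harris and Nagarajan [8] later showed to be false in general. The counterexample is not an instance of seed minimization, but it leaves the guarantee in need of another proof. The general results now available [1, 5] do not give the stated bound (Section 2.4).

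This paper proves the guarantee directly. The useful feature of the problem is that *a seed always activates itself*, so the best expected gain of a round stays between $1$ and $\eta$ until the process ends. Pricing each activated node at the reciprocal of this gain then gives a logarithmic bound in a few lines.

The contributions are as follows.

- **A short covering proof.** An $\alpha$-approximate greedy policy has ratio at most $(\ln\eta+1)/\alpha$, even if it is randomized, batched, and approximate only in expectation. For seed minimization, this is the logarithmic bound that [17] lists as open.
- **A short analysis of sampling.** The accuracy of the estimator follows from a union bound and $1-u\le e^{-u}$. The running time follows by counting the samples that contain each node.
- **One proof for all batch sizes.** The sequential and batched guarantees (Theorems 3.1, 3.7, 3.11, 4.2 and 4.4 of [17]) are obtained together.

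## 2 Preliminaries

### 2.1 Influence Propagation and Realization

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. As in the analysis of [17], we use the independent cascade model [13]. A random *realization* $\Phi$ keeps each edge $e$ *live* independently with probability $p(e)$. Seeding a set activates every node reachable from it along live edges, and reveals the status of the outgoing edges of those nodes. ASTI itself only looks at which nodes are active.

### 2.2 Adaptive Seed Minimization

Fix integers $1\le b\le\eta\le n$. A batch of more than $\eta$ seeds would finish the task at once.

**Definition 2.1 (Adaptive seed minimization, ASM).** In each round, a *policy* seeds a *batch* of $b$ nodes, chosen from its observations and its own random coins. It stops when at least $\eta$ nodes are active. The goal is to minimize the expected number of seeds, which is $b$ times the expected number of rounds.

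Let $\pi^*$ be an optimal policy and $\mathrm{OPT}$ its expected number of rounds. A batch containing no inactive node changes nothing, so we assume that policies avoid such batches. They then take at most $\eta$ rounds, and $1\le\mathrm{OPT}\le\eta$.

For $b=1$ this is the fully sequential problem. For $b>1$ the benchmark is the best policy with the same batch size, as in the remark after Theorem 4.2 of [17].

### 2.3 Truncated Influence Spread

For $A\subseteq V$, let $r(A)=\max\{\eta-|A|,0\}$ be the *shortfall*. Let $I_\Phi(S\mid A)$ count the nodes reachable from $S\setminus A$ along live edges inside $V\setminus A$. Define the expected truncated spread and its maximum by
$$\Delta(S\mid A)=\mathbb E\big[\min\{I_\Phi(S\mid A),\,r(A)\}\big],\qquad M(A)=\max_{|S|=b}\Delta(S\mid A).$$

We need three facts.

**(F1)** *Given any history with active set $A$, seeding $S$ lowers the shortfall by $\Delta(S\mid A)$ in expectation.* Whether that history occurs depends only on the policy's coins and the outgoing edges of nodes in $A$. So the edges inside $V\setminus A$ keep their original distribution. Also, no live edge leads from $A$ to $V\setminus A$.

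**(F2)** *If $A\subseteq A'$, then $M(A)\ge M(A')$.* In every realization, both terms of the minimum can only decrease as $A$ grows.

**(F3)** *If $r(A)>0$ and $S\not\subseteq A$, then $1\le\Delta(S\mid A)\le r(A)$.* An inactive seed activates itself. Thus $1\le M(A)\le r(A)$ when $r(A)>0$, and $M(A)=0$ otherwise.

In a run with $N$ rounds, $A_i$ denotes the active set before round $i$, and $A_{N+1}$ the final one. Write $\eta_i=r(A_i)$ and $M_i=M(A_i)$. The *residual graph* $G_i$ is induced by $V_i=V\setminus A_i$ and has $n_i\ge\eta_i$ nodes.

### 2.4 Existing Solutions

Golovin and Krause first claimed the ratio $\ln\eta+1$ for greedy adaptive submodular cover. After Nan and Saligrama [14] found an error, they replaced it by $(\ln\eta+1)^2$ [6]. The example in [8] refutes both general claims.

Two later analyses apply to the exact greedy policy with $b=1$.

- Esfandiari, Karbasi and Mirrokni [5] bound its cost by $(\mathrm{OPT}+1)\ln(n\eta)+1$. They calibrate a sequence of gain thresholds using randomized tie-breaking, and then solve a recurrence. The bound depends on $n$.
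- Al-Thani, Cui and Nagarajan [1] obtain the ratio $4(\ln\eta+1)$. They compare the non-completion probabilities of the greedy and optimal policies at rescaled times, through a double integral. This ratio exceeds $(\ln\eta+1)^2$ for $\eta\le20$.

Both results cover a wider class of problems than ours. For ASM, the proof below needs no calibration, recurrence or rescaling of time, and it handles the random sampling error of ASTI at no extra cost.

Its ingredients have clear precedents. Running the optimal policy after a greedy prefix is due to [6]. Halting the prefix at a gain threshold is the key step of [5], and Lemma B.1 is their inequality in the present setting. Pricing covered elements is the classical set cover technique [3, 22]. What we add is to integrate the threshold inequality over prices, which (F3) confines to $(0,1]$.

## 3 Our Solution

The algorithms in this section are those of [17]. All proofs are in Appendix B.

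### 3.1 Algorithmic Framework

**Algorithm 1 (ASTI).** While $\eta_i>0$, select a batch $B_i$ by Algorithm 2, seed it, and delete the newly active nodes from the residual graph.

Call a policy *$\alpha$-approximate greedy* if, given any history before a round $i$, its batch satisfies
$$\mathbb E[\Delta(B_i\mid A_i)]\ge\alpha M_i .$$
The expectation is over the coins used in that round.

**Theorem 3.1.** *The number $N$ of rounds of an $\alpha$-approximate greedy policy satisfies*
$$\mathbb E[N]\le\frac{\mathrm{OPT}}{\alpha}\Big(1+\ln\frac{\eta}{\mathrm{OPT}}\Big).$$

To see the idea, charge $1/M_i$ for each unit of shortfall removed in round $i$. Every round collects at least $\alpha$ in expectation. Prices never decrease and never exceed $1$. The expected number of units priced at $u$ or more is at most $\min\{\eta,\mathrm{OPT}/u\}$, and integrating over $u$ gives the bound.

### 3.2 Multi-Root Reverse Reachable Set

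**Definition 3.2 (mRR-set [17]).** Write $n_i/\eta_i=k+f$, where $k$ is an integer and $0\le f<1$. Draw a uniformly random set $K\subseteq V_i$, of size $k+1$ with probability $f$ and of size $k$ otherwise. The *mRR-set* $R$ consists of the nodes that reach $K$ in an independent realization of $G_i$.

Let $P(S)=\Pr[S\cap R\ne\emptyset]$.

**Lemma 3.3.** *For every $S\subseteq V$,*
$$(1-1/e)\,\Delta(S\mid A_i)\le\eta_iP(S)\le\Delta(S\mid A_i).$$

### 3.3 The Design of TRIM

The selection routine is TRIM-B, which is called TRIM when $b=1$. It keeps doubling a sample of mRR-sets until a confidence test succeeds. Put $\rho=1-(1-1/b)^b$ and $C=\binom{n_i}{b}$, and define
$$L_a(z)=z+\tfrac{2a}{3}-\sqrt{2az+\tfrac{4a^2}{9}},\qquad U_a(z)=\Big(\sqrt{z+\tfrac a2}+\sqrt{\tfrac a2}\Big)^2 .$$
These are the confidence limits of [17, 18], with the square in the first one expanded.

**Algorithm 2 (TRIM-B).**

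1. Set $\delta=\min\Big\{1,\frac{\varepsilon}{100(1-1/e)(1-\varepsilon)\eta_i}\Big\}$ and $\hat\varepsilon=\frac{99\varepsilon}{100-\varepsilon}$.
2. Set $c_1=\ln\frac{6C}{\delta}$, $c_2=\ln\frac6\delta$ and $\theta_\circ=2\big(\sqrt{c_2}+\sqrt{c_1/\rho}\big)^2$.
3. Set $T=\big\lceil\log_2\frac{n_i}{b\hat\varepsilon^2}\big\rceil+1$, $a_1=\ln\frac{3TC}{\delta}$ and $a_2=\ln\frac{3T}{\delta}$.
4. For $t=1,\dots,T$:
   - Extend the sample to $\theta_t=2^{t-1}\lceil\theta_\circ\rceil$ independent mRR-sets. Let $\Lambda_t(S)$ count those that meet $S$.
   - Choose $b$ distinct nodes $B\subseteq V_i$ by greedy maximum coverage, and let $z=\Lambda_t(B)$.
   - If $L_{a_1}(z)\ge\rho(1-\hat\varepsilon)\,U_{a_2}(z/\rho)$ or $t=T$, return $B$.

Three boundary conventions are made explicit here. The sample size is rounded up. The parameter $\delta$ is capped at $1$, which matters only for $\varepsilon>0.98$. If $n_i\le b$, we skip sampling and seed all of $V_i$, filling the batch with active nodes; this choice is optimal.

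Greedy coverage closes at least a $1/b$ fraction of the gap to the optimum with each pick [15], and its first pick is the best single node. Therefore
$$z\ge\rho\,\Lambda_t(S)\ \text{ whenever }|S|=b,\qquad z\ge\Lambda_t(\{v\})\ \text{ for every }v\in V_i. \tag{1}$$
With nodes kept in buckets by marginal coverage, it runs in time linear in $n_i$ plus the total size of the sample.

### 3.4 Theoretical Analysis

Let $\varepsilon\in(0,1)$ and $\alpha=\rho(1-1/e)(1-\varepsilon)$.

**Approximation guarantee.** The sampling routine meets the hypothesis of Theorem 3.1.

**Lemma 3.4.** *The batch $B$ returned by TRIM-B satisfies $\mathbb E[\Delta(B\mid A_i)]\ge\alpha M_i$.*

**Time complexity.** The confidence test succeeds as soon as any one node lies in enough samples. This limits the work that can be charged to each node.

**Lemma 3.5.** *One call of TRIM-B takes expected time $O\big(\frac{b(m+n)}{\varepsilon^2}\ln\frac n\varepsilon\big)$.*

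**Theorem 3.6 (Main theorem).** *ASTI with TRIM-B always activates at least $\eta$ nodes. Its expected number of seeds is at most*
$$\frac{\ln\eta+1}{(1-(1-1/b)^b)(1-1/e)(1-\varepsilon)}$$
*times the optimum, and its expected running time is $O\big(\frac{\eta(m+n)}{\varepsilon^2}\ln\frac n\varepsilon\big)$.*

Since $\ln\eta+1\le(\ln\eta+1)^2$, this implies the ratio stated in [17]. Under the assumption $\varepsilon\ge1/\mathrm{poly}(n)$, which [17] makes in a footnote to its Lemma 3.9, the time is $O\big(\frac{\eta(m+n)}{\varepsilon^2}\ln n\big)$.

## 4 Additional Related Work

For stochastic submodular cover with independent items, Hellerstein and Kletenik [9] give a bound logarithmic in a ratio of expected marginal gains, which is close in spirit to our use of (F3). Hellerstein, Kletenik and Parthasarathy [10] prove the tight logarithmic ratio in that setting. Independence fails in ASM, because cascades from different seeds share edges. Weitzman and Sabato [21] extend guarantees such as those of [5] beyond exactly greedy policies. Szyfelbein [16] gives a simple algorithm for adaptive set cover whose ratio is logarithmic in the number of explicitly listed realizations, which here can be $2^m$.

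Reverse reachable sampling originates with Borgs et al. [2]. The treatment of the last iteration in Lemma 3.4 follows the sample size calculation of [19], and that of the earlier iterations follows [17, 18]. The proof of Lemma 3.5 borrows the idea of waiting for a fixed number of hits from Dagum et al. [4]. Greedy policies that are approximate only in expectation were studied for adaptive influence *maximization* by Huang et al. [11].

## 5 Conclusion

The guarantees of ASTI hold, with one logarithmic factor fewer than originally stated. The covering proof uses only (F1)–(F3). The lower bound $M_i\ge1$ is the step that fails for general adaptive submodular functions, which is why Theorem 3.1 is consistent with the counterexample of [8].

## Appendix A Concentration Bounds

For a binomial variable $X$ with mean $\mu>0$ and any $\lambda\ge0$, the Chernoff bounds [12, Theorem 2.1] state that
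$$\Pr[X\ge\mu+\lambda]\le e^{-\lambda^2/(2\mu+2\lambda/3)},\qquad\Pr[X\le\mu-\lambda]\le e^{-\lambda^2/(2\mu)}.$$
Consequently, for every $a>0$,
$$\Pr[L_a(X)>\mu]\le e^{-a},\qquad\Pr\big[X<\mu-\sqrt{2a\mu}\,\big]\le e^{-a}. \tag{2}$$
The second bound is immediate. For the first, choose $\lambda>0$ with $\lambda^2=a(2\mu+2\lambda/3)$. Substitution gives $L_a(\mu+\lambda)=\mu$. Since $L_a$ is convex and $L_a(0)=0$, we have $L_a\le\mu$ on $[0,\mu+\lambda]$.

We also use, for $z\ge0$,
$$L_a(z)\ge z-\sqrt{2az},\qquad z\ge\mu-\sqrt{2a\mu}\ \Longrightarrow\ \mu\le U_a(z). \tag{3}$$
These follow from $\sqrt{u+w}\le\sqrt u+\sqrt w$ and from completing the square in $\sqrt\mu$, respectively.

## Appendix B Proofs

**Lemma B.1.** *Run any policy. For $\gamma>0$, let $\tau(\gamma)\le N+1$ be the first index $i$ with $M_i\le\gamma$. Then $\mathbb E[\eta_{\tau(\gamma)}]\le\gamma\cdot\mathrm{OPT}$.*

*Proof.* Halt the policy just before round $\tau=\tau(\gamma)$; this decision depends only on the history so far. Then run $\pi^*$ from its beginning on the same realization, showing it only the feedback it would have received alone. Its number of rounds $N^*$ has mean $\mathrm{OPT}$.

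Let $d_j$ be the drop in the shortfall of the combined run during round $j$ of $\pi^*$. The combined history before that round determines whether $j\le N^*$, and its active set contains $A_\tau$. By (F1) and (F2), the conditional mean of $d_j$ is at most $M_\tau\le\gamma$. Since $\pi^*$ reaches the target,
$$\mathbb E[\eta_\tau]=\mathbb E\sum_{j\le N^*}d_j\le\gamma\sum_{j\ge1}\Pr[j\le N^*]=\gamma\cdot\mathrm{OPT}.\qquad\square$$

**Proof of Theorem 3.1.** Let $g_i=\eta_i-\eta_{i+1}$. By (F1), given any history before a round $i$, the ratio $g_i/M_i$ has mean at least $\alpha$. Hence
$$\alpha\,\mathbb E[N]\le\mathbb E\sum_{i\le N}\frac{g_i}{M_i}.$$

By (F3), $1/M_i=\int_0^1\mathbf 1[M_i\le1/u]\,du$ for $i\le N$. By (F2), the rounds with $M_i\le1/u$ are exactly those from $\tau(1/u)$ onward, and their gains $g_i$ add up to $\eta_{\tau(1/u)}$. Lemma B.1 now gives
$$\alpha\,\mathbb E[N]\le\int_0^1\mathbb E[\eta_{\tau(1/u)}]\,du\le\int_0^1\min\Big\{\eta,\frac{\mathrm{OPT}}u\Big\}\,du=\mathrm{OPT}\Big(1+\ln\frac\eta{\mathrm{OPT}}\Big).\qquad\square$$

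**Proof of Lemma 3.3.** Fix the realization of $G_i$. Let $W$ be the set reached from $S\cap V_i$, and let $w=|W|$. Then $S$ meets $R$ exactly when $K$ meets $W$.

Each node belongs to $K$ with probability $1/\eta_i$, so $K$ meets $W$ with probability at most $\min\{1,w/\eta_i\}$. On the other hand, $j$ draws without replacement all miss $W$ with probability at most $(1-w/n_i)^j$. Thus
$$\Pr[K\cap W=\emptyset]\le(1-w/n_i)^k(1-fw/n_i)\le e^{-w/\eta_i}.$$
By concavity, $1-e^{-w/\eta_i}\ge(1-1/e)\min\{1,w/\eta_i\}$. Multiply both estimates by $\eta_i$ and average over the realization. $\square$

In the next two proofs we may assume $n_i>b$. We regard an infinite sequence of independent mRR-sets as drawn in advance, so that $\Lambda_t$ is defined for every $t$.

**Proof of Lemma 3.4.** Let $S^\circ$ maximize $P$ over all batches, and put $\mu_t=\theta_tP(S^\circ)$. Call iteration $t$ *$(a,a')$-accurate* if
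$$L_a(\Lambda_t(S))\le\theta_tP(S)\ \text{ for all $b$-subsets }S\subseteq V_i,\qquad\Lambda_t(S^\circ)\ge\mu_t-\sqrt{2a'\mu_t}.$$
By (2), this fails with probability at most $Ce^{-a}+e^{-a'}$. So, except with probability $T\cdot\frac{2\delta}{3T}+\frac\delta3=\delta$, every iteration $t<T$ is $(a_1,a_2)$-accurate and iteration $T$ is $(c_1,c_2)$-accurate. We claim that in this event
$$P(B)\ge\rho(1-\hat\varepsilon)P(S^\circ). \tag{4}$$

If $B$ is returned at some $t<T$, then accuracy, the test, (1) and (3) give
$$\theta_tP(B)\ge L_{a_1}(z)\ge\rho(1-\hat\varepsilon)\,U_{a_2}(z/\rho)\ge\rho(1-\hat\varepsilon)\mu_t .$$

Suppose $B$ is returned at $t=T$, and write $\mu=\mu_T$. Since $K$ is uniform and nonempty, $P(S^\circ)\ge b/n_i$, and therefore $\mu\ge\theta_\circ/\hat\varepsilon^2$. By (1) and accuracy, $z\ge z_0:=\rho(\mu-\sqrt{2c_2\mu})$, where $0<z_0\le\rho\mu$. Moreover,
$$z_0-\sqrt{2c_1z_0}\ge\rho\mu-\rho\sqrt{2\mu}\big(\sqrt{c_2}+\sqrt{c_1/\rho}\big)=\rho\big(\mu-\sqrt{\theta_\circ\mu}\big)\ge\rho(1-\hat\varepsilon)\mu>0 .$$
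The function $z-\sqrt{2c_1z}$ is increasing wherever it is positive. Hence (3) yields $\theta_TP(B)\ge L_{c_1}(z)\ge\rho(1-\hat\varepsilon)\mu$, which proves (4).

By Lemma 3.3, inequality (4) implies
$$\frac{M_i}{\Delta(B\mid A_i)}\le\frac1{\rho(1-1/e)(1-\hat\varepsilon)}=\frac{1-\varepsilon/100}{\alpha}.$$
When (4) fails, this ratio is still at most $\eta_i$ by (F3). As $\delta\eta_i\le\varepsilon/(100\alpha)$, we get $\mathbb E[M_i/\Delta(B\mid A_i)]\le1/\alpha$. Jensen's inequality finishes the proof. $\square$

**Proof of Lemma 3.5.** Let $h=\lceil18a_1/\hat\varepsilon^2\rceil$. The test succeeds whenever $z\ge h$. Indeed, $s:=\sqrt{2a_1/z}$ is then at most $\hat\varepsilon/3$, and
$$L_{a_1}(z)\ge z(1-s),\qquad\rho\,U_{a_2}(z/\rho)\le z(1+s)^2,\qquad\frac{1-s}{(1+s)^2}\ge1-3s .$$

An mRR-set is generated by a reverse search from $K$ that inspects the incoming edges of its members. So iteration $t$, including the greedy step, costs
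$$O\Big(n+\sum_{v\in V_i}(1+\mathrm{indeg}_v)\,\Lambda_t(\{v\})\Big).$$

Fix $v$, let $q=P(\{v\})>0$, and let $\sigma$ be the position of the $h$-th sample containing $v$. Then $\mathbb E[\sigma]=h/q$. By (1), an iteration $t\ge2$ is executed only if $\Lambda_{t-1}(\{v\})<h$, that is, only if $\theta_{t-1}<\sigma$. Conditioning on this event cannot raise the mean of $\Lambda_{t-1}(\{v\})$ and does not affect the new samples. The conditional mean of $\Lambda_t(\{v\})$ is therefore at most $q\theta_t$. Since the $\theta_t$ double,
$$\mathbb E\sum_{t\text{ executed}}\Lambda_t(\{v\})\le\theta_1+q\,\mathbb E\sum_{t\ge2:\ \theta_{t-1}<\sigma}\theta_t\le\theta_1+4q\,\mathbb E[\sigma]=\theta_1+4h .$$

Summing over $v$ bounds the expected time by $O\big(nT+(m+n)(\theta_1+h)\big)$. Finally, $C\le n^b$, $1/\delta\le100n/\varepsilon$ and $\hat\varepsilon\ge0.99\varepsilon$. Hence each of $T$, $\theta_1$ and $h$ is $O\big(b\,\varepsilon^{-2}\ln(n/\varepsilon)\big)$. $\square$

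**Proof of Theorem 3.6.** Every round before the last activates at least $b$ new nodes, so ASTI reaches the target within $\lceil\eta/b\rceil\le2\eta/b$ rounds. Updating the residual graph takes $O(m+n)$ time per round, and Lemma 3.5 gives the running time. By Lemma 3.4, ASTI is $\alpha$-approximate greedy. Theorem 3.1 and $\mathrm{OPT}\ge1$ give the ratio. $\square$
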